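\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{defin}[teo]{Definition}
\newtheorem{prop}[teo]{Proposition}

\title{Truthful approximation of maxmin allocations in competitive and cooperative fair division}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much of the maxmin value of a divisible good can be secured when the $n$ players may lie. Preferences are additive and normalized, shares may be fractional or random, and there is no money. We construct a truthful rule that allocates the whole good and gives every player a fraction of order $n^{-1/3}$ of the maxmin value, and we show that this order is optimal in the worst case. This answers a question of Aziz et al.\ and disproves their conjecture that the order is $1/n$. We also find the order of the best guarantee when the maxmin value is at least $n^{-a}$, for each fixed $0<a\le 1$. In contrast, a rule immune to coalitions of up to five players, who pool their shares and transfer utility, can guarantee only a fraction of order $1/n$.
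\end{abstract}

\section{Introduction}

A referee who divides a cake among $n$ players with different tastes may wish to make the least satisfied of them as well off as possible. Dubins and Spanier \cite{ds61} proved that such a maxmin division exists when the preferences are nonatomic probability measures. Its weighted form corresponds to the proportional bargaining solutions of Kalai \cite{k77}. The maxmin value $v$ ranges from $1/n$, when the players agree on everything, to $1$, when they want disjoint parts of the cake. Elton et al.\ \cite{ehk86} gave bounds for it. Dall'Aglio and Di Luca \cite{dd14} showed how to compute it, for single players and for coalitions, with a procedure that can be run as a dialogue between the players and the referee.

Any such procedure depends on what the players declare, and a player can gain by a false declaration (see Brams and Taylor \cite{bt96}). One would like a \emph{truthful} rule, under which lying never pays. Mossel and Tamuz \cite{mt10} and Chen et al.\ \cite{clpp13} showed that truthful lotteries can secure the proportional share $1/n$. This, however, may be only a fraction $1/n$ of the maxmin value.

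Aziz et al.\ \cite{acfmm15} asked for the largest fraction of the maxmin value that a truthful rule can guarantee. They proved that it is $O(n^{-1/5})$ and conjectured that it is $O(1/n)$, so that nothing would be essentially better than ignoring the reports. As far as we know, the gap between $1/n$ and $n^{-1/5}$ has not been narrowed since.

The closest positive result concerns another benchmark. The Partial Allocation mechanism of Cole et al.\ \cite{cgg13} is truthful and gives each player at least $1/e$ of his utility in the division that maximizes the Nash product. Abebe et al.\ \cite{acgh20} applied it to random sets of players in matching markets. The Nash division can be very far from the maxmin one, though. Suppose that $n-1$ players each want a different good, while the last player values these goods equally. The maxmin value is $1/2$, but the Nash division gives the last player $1/n$.

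We show that the best fraction has order $n^{-1/3}$. As in \cite{acfmm15}, shares are fractions or probabilities, and the worst case is taken over any number of goods. Our rule discards no cake, and its guarantee extends to arbitrary publicly known weights. It can be run in randomized form by solving $O(n)$ convex programs. For equal weights we also describe how the guarantee depends on $v$. Up to absolute constants multiplying $v$ and the whole expression, and for $v<1/4$, it is
\[
\max_{T=1,2,\ldots}\; v^{(T-1)/2}\,n^{-1/T}.
\]
The integer $T$ is both the number of rounds of the rule and the depth of a tree of players that defeats any better rule.

The picture changes if the players cooperate. In the model of Dall'Aglio et al.\ \cite{dbt09}, also used in \cite{dd14}, a coalition pools its pieces and shares them out efficiently. We show that a rule that no such coalition of at most five players can manipulate guarantees only $O(1/n)$ of the maxmin value. The conjectured order is thus the right one for cooperating players.

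Section 2 sets up the model and states the results. Section 3 proves the upper bounds on what can be guaranteed. Section 4 constructs the rule and an algorithm that runs it. Section 5 lists some open questions.

\section{The model and the maxmin problem with strategic players}

The cake is a finite measure space $(C,\mathcal B,\nu)$ and $N=\{1,\ldots,n\}$, $n\ge2$, is the set of players. The preference of player $i$ is a probability measure $\mu_i$ with density $f_i$ with respect to $\nu$. We call $\mu=(\mu_1,\ldots,\mu_n)$ a \emph{profile}.

A \emph{division} is a vector $x=(x_1,\ldots,x_n)$ of nonnegative measurable functions on $C$, called \emph{shares}, with $\sum_i x_i\le 1$. It is \emph{complete} if $\sum_i x_i=1$. The utility of player $i$ is
\[
\mu_i(x_i)=\int_C x_i f_i\,d\nu .
\]
The number $x_i(c)$ may be a physical fraction of the cake at $c$. It may also be the probability that $i$ receives the point $c$, and utilities are then expected utilities. A constant share $h$ is worth $h$ to everybody. Given publicly known weights $w_1,\ldots,w_n>0$, the maxmin value is
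\[
v(w)=\max_x\ \min_{i\in N}\frac{\mu_i(x_i)}{w_i},
\]
and we write $v$ for $v(1,\ldots,1)$. When $\nu$ is nonatomic, partitions of $C$ achieve the same utility vectors as complete divisions \cite{dww51}, so $v$ is the value of Dubins and Spanier.

We say that $C$ \emph{contains $m$ goods} if it contains $m$ disjoint sets of positive measure. A nonatomic cake contains any number of goods. In a \emph{profile on these goods}, each density is constant on each good and vanishes elsewhere. A preference is then a probability vector, and the share of a good is the $\nu$-average of $x_i$ over it. The model of \cite{acfmm15} is the case of a finite set $C$.

A \emph{rule} assigns a division $x(\mu)$ to each reported profile $\mu$. Following \cite{dbt09,dd14}, the joint preference $\mu_S$ of a coalition $S\subseteq N$ is the measure with density $\max_{i\in S}f_i$. It gives the largest total utility that the members can draw from a common share. We consider two requirements on a rule.
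\begin{description}
\item{a)} \emph{Truthfulness:} $\mu_i(x_i(\mu'))\le\mu_i(x_i(\mu))$ whenever $\mu$ and $\mu'$ differ only in the preference of $i$.
\item{b)} \emph{Immunity to the coalition $S$:} whenever $\mu$ and $\mu'$ differ only in the preferences of members of $S$,
\[
\mu_S\Big(\sum_{i\in S}x_i(\mu')\Big)\le \mu_S\Big(\sum_{i\in S}x_i(\mu)\Big).
\]
\end{description}
A rule is \emph{complete} if all its divisions are. The negative results below do not assume completeness.

\begin{teo}\label{main}
\begin{enumerate}
\item[(i)] For every weight vector $w$ there is a complete truthful rule such that, at every profile,
\[
\mu_i(x_i)\ \ge\ \frac{w_i\,v(w)}{6400\,n^{1/3}}\qquad\text{for all } i\in N .
\]
\item[(ii)] If $C$ contains $2n$ goods, then for every truthful rule there is a profile at which some player gets less than $12\,v/n^{1/3}$.
\end{enumerate}
\end{teo}

To describe the dependence on $v$, we use the nondecreasing function
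\[
\varphi_n(s)=\max_{T=1,2,\ldots}\ s^{(T-1)/2}\,n^{-1/T},\qquad 0<s<1 .
\]

\begin{teo}\label{curve}
\begin{enumerate}
\item[(i)] There is a complete truthful rule that, at every profile, gives every player at least $\frac14\varphi_n(v/1600)$.
\item[(ii)] If $C$ contains $2n$ goods and $0<\lambda<1/4$, then for every truthful rule there is a profile with $v\ge\lambda$ at which some player gets less than $3\varphi_n(4\lambda)$.
\end{enumerate}
\end{teo}

Let $\lambda=n^{-a}$ with $a\in(0,1]$ fixed. For large $n$ only boundedly many $T$ matter in either bound, since the other terms are smaller than $1/n$. The two bounds therefore agree up to a factor that depends only on $a$. If instead $\lambda$ is fixed, the best $T$ has order $\sqrt{\log n}$. Table \ref{orders} lists the resulting guarantees.

\begin{table}[ht]
\caption{Order of the best truthful guarantee on the profiles with $v\ge\lambda$.}\label{orders}
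\centering
\begin{tabular}{lcl}
\toprule
Range of $\lambda$ & $T$ & Guarantee\\
\midrule
$n^{-1}\le\lambda\le n^{-1/3}$ & 2 & $\lambda^{1/2}n^{-1/2}$\\
$n^{-1/3}\le\lambda\le n^{-1/6}$ & 3 & $\lambda\, n^{-1/3}$\\
$n^{-1/6}\le\lambda\le n^{-1/10}$ & 4 & $\lambda^{3/2}n^{-1/4}$\\
$\lambda<1/4$ fixed & $\Theta(\sqrt{\log n})$ & $\exp(-\Theta(\sqrt{\log n}))$\\
\bottomrule
\end{tabular}
\end{table}

Equal division, $x_i\equiv1/n$, is immune to all coalitions and gives everybody at least $v/n$. In the worst case this is optimal up to a constant factor.

\begin{teo}\label{coal}
Let $n\ge7$ and let $C$ contain $n$ goods. If a rule is immune to all coalitions of at most five players, there is a profile with $v\ge1/7$ at which some player gets at most $1/\lfloor (n-2)/5\rfloor$.
\end{teo}

\subsection{A geometrical setting}

A vector $(\lambda_1,\ldots,\lambda_n)\ge0$ is \emph{attainable} if some division $z$ has $\mu_i(z_i)\ge\lambda_i$ for all $i$. The attainable vectors form the region $\mathcal P$ below the partition range, or Individual Pieces Set \cite{b05}. The divisions form a convex and weak$^*$ compact subset of $L^\infty(\nu)^n$, so $\mathcal P$ is convex and compact. The value $v(w)$ is the largest $\ell$ with $\ell w\in\mathcal P$.

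We will need to locate this point without listening to a given player. Let $v_{-i}(w)$ be the maxmin value of the players other than $i$, taken to be $+\infty$ if there are none. Let $\ell_i$ be the largest number $2^k$, $k\in\mathbb Z$, that does not exceed
\[
\tfrac12\min\{1/w_i,\ v_{-i}(w)\}.
\]
The next bound combines a point of $\mathcal P$ with a vertex, as in \cite{dd14}. The rounding follows the idea of consensus estimates \cite{gh03}.

\begin{prop}\label{scale}
The number $\ell_i$ does not depend on $\mu_i$, and $v(w)/4<\ell_i\le v(w)$. In particular, $\ell_1,\ldots,\ell_n$ take at most two distinct values.
\end{prop}

\begin{proof}
Put $M=\min\{1/w_i,v_{-i}(w)\}$, which does not involve $\mu_i$. Clearly $v(w)\le M$. Giving $i$ the constant share $1/2$, and the others half of their shares in a maxmin division without $i$, shows that $v(w)\ge M/2$. The bounds follow from $M/4<\ell_i\le M/2$. The interval $(v(w)/4,v(w)]$ contains exactly two powers of 2.
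\end{proof}

\section{Upper bounds for the guaranteed value}

\subsection{Competing players}

We arrange the goods in a tree. Each player has a good of his own, worth $\lambda$ to him, but he prefers the good just above it, for which there are many competitors. He could pose as the owner of that better good. To prevent this, a truthful rule must give him a share of his own good about $1/\lambda$ times as large as the share given one level up. After a few levels this is impossible.

\begin{proof}[Proof of Theorem \ref{curve}(ii)]
Fix $2n$ goods and consider only profiles on them. Let $u=3\varphi_n(4\lambda)$, and suppose that a truthful rule gives every player at least $u$ whenever $v\ge\lambda$. Then $u\le1$.

As in \cite{gc10,acfmm15}, we may assume that the rule is symmetric, that is, it commutes with all relabellings of the players and of the goods. Indeed, each relabelled rule is truthful and has the same guarantee, and so does their average.

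Put $u_t=u/(4\lambda)^{t-1}$ and let $T\ge1$ be the last index with $u_T\le1$. For $t\le T$ let $d_t=\lceil 2/u_t\rceil$, so that $2\le d_t\le 3/u_t$. Since $u\ge3(4\lambda)^{(T-1)/2}n^{-1/T}$,
\[
D:=d_1\cdots d_T\le 3^T(4\lambda)^{T(T-1)/2}u^{-T}\le n .
\]
Take a rooted tree of depth $T$ in which every node of depth $t-1$ has $d_t$ ordered children. It has fewer than $2D$ nodes, and we identify each node with a good. A player \emph{sits at} a node $g$ other than the root if he gives value $\lambda$ to $g$ and value $1-\lambda$ to the parent of $g$.

Seat one player at every node that is neither the root nor a first child. This takes
\[
\sum_{t=1}^T d_1\cdots d_{t-1}(d_t-1)=D-1
\]
players. Set aside one more player, $p$. Each of the remaining $n-D$ players wants only a good of his own outside the tree. Fewer than $2n$ goods are used.

Let $g_0$ be the root and let $g_t$ be the first child of $g_{t-1}$. For $1\le t\le T$, let $\mu^t$ be the profile in which $p$ sits at $g_t$. No two players sit at the same node, so $v\ge\lambda$ at $\mu^t$. Let $a_t$ and $s_t$ be the shares of $g_t$ and of $g_{t-1}$ that $p$ receives at $\mu^t$. His utility there is
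\[
V_t=\lambda a_t+(1-\lambda)s_t .
\]

At $\mu^t$ all $d_t$ children of $g_{t-1}$ are occupied, and the subtrees below them are occupied in the same way. Exchanging two of these children, together with their subtrees and their players, leaves the profile and the good $g_{t-1}$ unchanged. By symmetry, the $d_t$ players at these children get equal shares of $g_{t-1}$. Hence $s_t\le1/d_t\le u_t/2$, and
\begin{equation}\label{step}
V_t\ge u_t\quad\Longrightarrow\quad a_t\ge\frac{u_t}{2\lambda}=2u_{t+1}.
\end{equation}
If $t<T$, then at $\mu^{t+1}$ player $p$ can claim to sit at $g_t$. He would obtain the share $a_t$ of a good worth $1-\lambda$ to him. Truthfulness gives
\begin{equation}\label{lie}
V_{t+1}\ge(1-\lambda)a_t\ge a_t/2 .
\end{equation}
Since $V_1\ge u=u_1$, \eqref{step} and \eqref{lie} yield $V_t\ge u_t$ for all $t\le T$. Then $a_T\ge2u_{T+1}>2$, which is a contradiction.
\end{proof}

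\begin{proof}[Proof of Theorem \ref{main}(ii)]
Take $\lambda=n^{-1/3}/4$. Every positive integer $T$ satisfies $(T-2)(T-3)\ge0$, that is, $(T-1)/6+1/T\ge2/3$. Hence $\varphi_n(4\lambda)=n^{-2/3}$. By Theorem \ref{curve}(ii), at some profile with $v\ge\lambda$ a player gets less than $3n^{-2/3}=12\lambda n^{-1/3}\le12\,v\,n^{-1/3}$.
\end{proof}

\subsection{Cooperating players}

Schummer \cite{s00} showed that, in settings with money, resistance to bribes forces a rule to be nearly constant. Something similar happens here, because the joint density of a coalition does not depend on a member whose density lies below that of the others.

\begin{prop}\label{dominated}
Let two profiles differ only in the density of player $i$, which is $f_i$ in one and $f_i'$ in the other. Let $S_1,S_2$ be disjoint pairs of other players with the same joint density $F$, and suppose $F\ge f_i$ and $F\ge f_i'$. If a rule is immune to all coalitions of at most five players, then $\int_C Fx_i\,d\nu$ is the same at the two profiles.
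\end{prop}

\begin{proof}
For $S\subseteq N$, let $\Delta(S)$ be the change in $\int_CF\sum_{j\in S}x_j\,d\nu$ from the first profile to the second. The coalitions $\{i\}\cup S_1$, $\{i\}\cup S_2$ and $\{i\}\cup S_1\cup S_2$ have joint density $F$ at both profiles. Each of them can turn either profile into the other, so $\Delta$ vanishes on all three. By additivity,
\[
\Delta(\{i\})=\Delta(\{i\}\cup S_1)+\Delta(\{i\}\cup S_2)-\Delta(\{i\}\cup S_1\cup S_2)=0. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{coal}]
Let $k=\lfloor(n-2)/5\rfloor$ and take goods $g_0,\ldots,g_k$. Let $e_j$ be the preference concentrated on $g_j$, and let $m_j=(e_0+e_j)/2$. Two players have preference $e_0$. For each $j=1,\ldots,k$, two players have preference $e_j$, two have preference $m_j$, and a fifth player $p_j$ has preference $e_j$. Each remaining player wants only a further good of his own.

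At this profile some $p_j$ receives at most $1/k$ of $g_0$. Change his preference from $e_j$ to $m_j$. Proposition \ref{dominated} applies with $F=e_j+e_0$, using pairs with preferences $e_j,e_0$. It also applies with $F=e_j+e_0/2$, using pairs with preferences $e_j,m_j$. The two linear equations are independent, so his shares of $g_0$ and $g_j$ do not change. Now change his preference from $m_j$ to $e_0$. The same argument applies with $F=e_j+e_0$ and with $F=e_j/2+e_0$, the latter using pairs with preferences $e_0,m_j$.

At the final profile, therefore, $p_j$ has utility at most $1/k$. On the other hand $v\ge1/7$ there. To see this, split $g_0$ equally among the three players with preference $e_0$. For $l\ge1$, give $1/7$ of $g_l$ to each player with preference $e_l$ and $2/7$ to each player with preference $m_l$.
\end{proof}

\section{The method of successive markets}

Suppose that all the players can obtain $\lambda$ at the same time. If we maximize the Nash product while limiting every share to at most $h$ at every point, all but a fraction $h$ of the players get at least $\lambda h/2$. These players have no interest in a second market with a cap well below $\lambda h$, which can therefore be left to the others. We repeat this until so few players remain that each can be given a constant share.

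The difficulty is that a player's report affects who leaves, and hence whom he meets later. We will let each player face the competitors that he would meet if the earlier markets were held without him. Different players then face different markets, and we must show that their shares fit into one cake. We begin with a single market.

\begin{defin}
Let $A\subseteq N$, and let each $j\in A$ have a \emph{budget} $b_j>0$ and a \emph{cap} $h_j>0$. Let $X(A)$ be the set of divisions among the players of $A$ with $x_j\le h_j$ for all $j$. The \emph{market} on $A$ selects a division $x^A\in X(A)$ that maximizes $\sum_{j\in A}b_j\log\mu_j(x_j)$, and we put $U_j(A)=\mu_j(x^A_j)$. The \emph{offer} of the market to $i\in A$ is the share
\[
y_i(A)=x_i^A\prod_{j\in A\setminus\{i\}}\left(\frac{U_j(A)}{U_j(A\setminus\{i\})}\right)^{b_j/b_i}.
\]
\end{defin}

Caps larger than 1 are allowed. By compactness and strict concavity, the maximum exists and the numbers $U_j(A)$ are positive and unique. We fix one maximizer $x^A$ for each market and each profile. Writing $b(A)=\sum_{j\in A}b_j$, the first order condition is
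\begin{equation}\label{foc}
\sum_{j\in A}b_j\frac{\mu_j(q_j)}{U_j(A)}\le b(A)\qquad\text{for all }q\in X(A).
\end{equation}

The offers are those of the Partial Allocation mechanism. We recall the short proof of its properties, which the caps do not affect.

\begin{prop}[see \cite{cgg13}]\label{pa}
For $i\in A$,
\begin{equation}\label{ext}
0\le\sum_{j\in A\setminus\{i\}}b_j\log\frac{U_j(A\setminus\{i\})}{U_j(A)}\le b_i ,
\end{equation}
and so $x_i^A/e\le y_i(A)\le x_i^A$. Whatever the others report, the true value of $y_i(A)$ to player $i$ is largest when he reports truthfully.
\end{prop}

\begin{proof}
The left inequality holds because the shares of the other players in $x^A$ form an element of $X(A\setminus\{i\})$. Applying \eqref{foc} to $x^{A\setminus\{i\}}$, with the zero share for $i$, gives
\[
\sum_{j\ne i}b_j\left(\frac{U_j(A\setminus\{i\})}{U_j(A)}-1\right)\le b_i .
\]
The right inequality follows from $\log s\le s-1$.

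Now let $\mu_i$ be the true preference of $i$, and let $x\in X(A)$ be the division selected under any report of his. Then
\[
b_i\log\mu_i(y_i(A))=\sum_{j\in A}b_j\log\mu_j(x_j)-\sum_{j\ne i}b_j\log U_j(A\setminus\{i\}).
\]
The last sum does not depend on his report, and the true report maximizes the first sum over $X(A)$.
\end{proof}

Next, nobody is hurt when a player leaves. For the Nash rule without caps this is known (see \cite{ss19}).

\begin{prop}\label{mono}
For distinct $i,j\in A$ we have $U_j(A\setminus\{i\})\ge U_j(A)$.
\end{prop}

\begin{proof}
Write $x=x^A$ and $x'=x^{A\setminus\{i\}}$, with $x'_i=0$. Put $\beta_j=b_j/U_j(A)$ and $\beta'_j=b_j/U_j(A\setminus\{i\})$, with $\beta'_i=0$. By \eqref{foc}, $x$ is a weighted maxsum division in $X(A)$. Hence, for almost every $c$, the vector $x(c)$ maximizes $\sum_j\beta_jf_j(c)q_j$ over the polytope
\[
\Big\{q\in\mathbb R^A:\ 0\le q_j\le h_j,\ \sum_jq_j\le1\Big\}.
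\]
The same holds for $x'(c)$ with the weights $\beta'$.

Suppose that $\rho=\max_j\beta'_j/\beta_j>1$, and let $L$ be the set of players who attain this maximum. Fix a point $c$ as above and omit it from the notation. Put $a_j=\beta_jf_j$ and $a'_j=\beta'_jf_j/\rho$. Then $a'_j\le a_j$, with equality for $j\in L$. We claim that
\begin{equation}\label{claim}
\sum_{j\in L}a_j(x'_j-x_j)\ge0 .
\end{equation}

This is clear unless some $j\in L$ has $a_j>0$ and $x'_j<x_j$. For such a $j$ we have $x'_j<h_j$, so the optimality of $x'$ forces $\sum_lx'_l=1\ge\sum_lx_l$. In particular, some $l$ has $x'_l>x_l$. For any such $l$, mass can be moved from $l$ to $j$ in $x'$, and from $j$ to $l$ in $x$. By optimality,
\[
a_l\ge a'_l\ge a'_j=a_j\ge a_l .
\]
Thus $a'_l=a_l=a_j>0$, and $l\in L$. So every player whose share increases belongs to $L$, and all nonzero terms of \eqref{claim} have the same coefficient. The total increase is at least the total decrease, which proves \eqref{claim}.

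Integrating \eqref{claim} over $C$ gives $\sum_{j\in L}b_j(1/\rho-1)\ge0$, a contradiction.
\end{proof}

The third property says that few players are poorly served.

\begin{prop}\label{count}
Let $(\lambda_1,\ldots,\lambda_n)$ be attainable, and let $D$ be the set of players $j\in A$ with $U_j(A)<\lambda_jh_j/2$. Then
\[
\sum_{j\in D}\frac{b_j}{h_j}\le b(A).
\]
\end{prop}

\begin{proof}
Let $z$ be a division with $\mu_j(z_j)\ge\lambda_j$ for all $j$. For small $\varepsilon>0$ put
\[
q_j=\Big(1-\varepsilon-\frac{\varepsilon}{h_j}\Big)x^A_j+\varepsilon z_j\quad(j\in D),\qquad q_j=(1-\varepsilon)x^A_j\quad(j\in A\setminus D).
\]
These shares are nonnegative and add up to at most 1. For $j\in D$ we have $q_j\le(1-\varepsilon/h_j)h_j+\varepsilon=h_j$. So $q\in X(A)$, and \eqref{foc} gives
\[
\sum_{j\in D}b_j\left(\frac{\lambda_j}{U_j(A)}-\frac1{h_j}\right)\le b(A).
\]
For each $j\in D$ the expression in parentheses exceeds $1/h_j$.
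\end{proof}

We now link the markets. Fix a vector of \emph{demands} $\lambda\in(0,1]^n$ and a number of rounds $T\ge1$ such that
\begin{equation}\label{cond}
T\le3\qquad\text{or}\qquad\lambda_1=\cdots=\lambda_n .
\end{equation}
The caps and budgets of round $t=1,\ldots,T$ are given by
\[
h_i^t=n^{-1/T}\left(\frac{\lambda_i}{11}\right)^{t-(T+1)/2},\qquad b_i^1=1,\qquad b_i^{t+1}=\frac{b_i^t}{h_i^t}.
\]
Since $h_i^1\cdots h_i^T=1/n$, we have
\begin{equation}\label{param}
h_i^{t+1}=\frac{\lambda_ih_i^t}{11},\qquad b_i^T=n\,h_i^T .
\end{equation}
By \eqref{cond}, all players have the same budget in each round $t\le T-2$.

For $T=1$ we let $x^\lambda$ be equal division. Suppose $T\ge2$. For $t<T$, let $U^t_j(A)$ and $y^t_j(A)$ be the utilities and offers of the market on $A$ with the caps and budgets of round $t$, and put
\[
r_j^t(A)=\min\left\{1,\ \frac{2U_j^t(A)}{\lambda_jh_j^t}\right\}.
\]
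A \emph{run} is a random sequence of sets $A_1\supseteq\cdots\supseteq A_{T-1}$, where $A_{t+1}$ is obtained by removing each $j\in A_t$ independently with probability $r^t_j(A_t)$. The \emph{main run} starts from $A_1=N$. We denote its law by $P$, and we complete it with the set
\[
A_T=\{j\in A_{T-1}:\ r_j^{T-1}(A_{T-1})<1\}.
\]
The \emph{shadow run} $R_1,\ldots,R_{T-1}$ of player $i$ starts from $R_1=N\setminus\{i\}$. We denote its law by $Q_i$.

\begin{defin}
Along his shadow run, player $i$ receives the $T$ offers
\[
o_i^t=y_i^t(R_t\cup\{i\})\quad(t<T),\qquad o_i^T\equiv h_i^T .
\]
Let $\tau_i$ be the first index that maximizes the reported value $\mu_i(o_i^t)$. His share for the demands $\lambda$ is
\[
x_i^\lambda=6^{-(T-1)}\,E_{Q_i}\big[o_i^{\tau_i}\big].
\]
\end{defin}

The expectation is a finite sum of shares. The key fact is that, as long as $i$ has not taken an offer, his shadow run is not much more likely than the corresponding main run. This is a one-sided form of the inequality that defines differential privacy, which was brought into mechanism design in \cite{mt07}. Here it is used to prove feasibility.

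\begin{prop}\label{ratio}
Let $t\le T-1$, and let $R_1,\ldots,R_t$ be the beginning of a shadow run of $i$ with $\tau_i\ge t$. Then
\begin{equation}\label{dom}
Q_i(R_1,\ldots,R_t)\le6^{t-1}P\big(A_s=R_s\cup\{i\}\text{ for all }s\le t\big).
\end{equation}
Moreover, along any shadow run, $r_i^s(R_s\cup\{i\})<1/2$ for all $s<\tau_i$.
\end{prop}

\begin{proof}
Let $s<\tau_i$. The offer $o_i^{\tau_i}$ is bounded by $h_i^{\tau_i}\le h_i^{s+1}$, and $\mu_i$ is a probability measure. By Proposition \ref{pa} and \eqref{param},
\[
\frac1e\,U_i^s(R_s\cup\{i\})\le\mu_i(o_i^s)\le\mu_i(o_i^{\tau_i})\le\frac{\lambda_ih_i^s}{11}.
\]
Hence $r_i^s(R_s\cup\{i\})\le2e/11<1/2$.

Now fix $s<t$. Write $R=R_s$, $R'=R_{s+1}$ and $A=R\cup\{i\}$, and omit the superscript $s$. The probabilities of passing from $R$ to $R'$, and from $A$ to $R'\cup\{i\}$, are respectively
\begin{align*}
\pi'&=\prod_{j\in R\setminus R'}r_j(R)\prod_{j\in R'}\big(1-r_j(R)\big),\\
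\pi&=\big(1-r_i(A)\big)\prod_{j\in R\setminus R'}r_j(A)\prod_{j\in R'}\big(1-r_j(A)\big).
\end{align*}
For $j\in R$ let $\kappa_j=U_j(R)/U_j(A)$. Proposition \ref{mono} gives $\kappa_j\ge1$, and therefore
\[
1-r_j(R)\le1-r_j(A),\qquad r_j(R)\le\kappa_j\,r_j(A).
\]
Since $s\le T-2$, the budgets are equal, and \eqref{ext} gives $\prod_{j\in R}\kappa_j\le e$. As $1-r_i(A)>1/2$, we obtain $\pi'\le2e\pi\le6\pi$. Multiplying over $s<t$ proves \eqref{dom}.
\end{proof}

\begin{prop}\label{known}
Let $\lambda$ and $T$ be fixed and satisfy \eqref{cond}.
\begin{enumerate}
\item[(a)] Whatever the others report, the true value of $x_i^\lambda$ to player $i$ is largest when he reports truthfully.
\item[(b)] $\mu_i(x_i^\lambda)\ge(\lambda_i/400)^{(T-1)/2}n^{-1/T}$ for every $i$.
\item[(c)] If $\lambda$ is attainable at the reported profile, then $\sum_ix_i^\lambda\le1$.
\end{enumerate}
\end{prop}

\begin{proof}
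All three statements are clear for $T=1$, so let $T\ge2$.

(a) The law $Q_i$ does not depend on the report of $i$. Fix a shadow run. By Proposition \ref{pa}, a false report does not raise the true value of any of the $T$ offers. With the true report he gets the best of them.

(b) The chosen offer is worth at least as much as the last one. Hence
\[
\mu_i(x_i^\lambda)\ge6^{-(T-1)}h_i^T=(\lambda_i/396)^{(T-1)/2}n^{-1/T}.
\]

(c) Let $t<T$. The offer $o_i^t$ depends only on $R_t$, so \eqref{dom} gives, at every point of the cake,
\[
E_{Q_i}\big[\mathbf 1_{\{\tau_i=t\}}\,o_i^t\big]\le6^{t-1}E_P\big[\mathbf 1_{\{i\in A_t\}}\,y_i^t(A_t)\big].
\]
The offers of a single market add up to at most 1. Therefore
\begin{equation}\label{load1}
\sum_{i\in N}E_{Q_i}\big[\mathbf 1_{\{\tau_i=t\}}\,o_i^t\big]\le6^{t-1}.
\end{equation}

It remains to count the constant shares. In the main run, for every $t<T$, each $j\in A_{t+1}$ has $r_j^t(A_t)<1$, that is, $U_j^t(A_t)<\lambda_jh_j^t/2$. Proposition \ref{count} gives $b^{t+1}(A_{t+1})\le b^t(A_t)$. Thus $b^T(A_T)\le b^1(N)=n$, and by \eqref{param}
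\begin{equation}\label{last}
\sum_{j\in A_T}h_j^T\le1 .
\end{equation}
If $\tau_i=T$, then $r_i^{T-1}(R_{T-1}\cup\{i\})<1$ by Proposition \ref{ratio}. So \eqref{dom} with $t=T-1$ yields $Q_i(\tau_i=T)\le6^{T-2}P(i\in A_T)$. Together with \eqref{last}, this gives
\begin{equation}\label{load2}
\sum_{i\in N}h_i^T\,Q_i(\tau_i=T)\le6^{T-2}.
\end{equation}
Adding \eqref{load1} over $t<T$ and \eqref{load2},
\[
6^{T-1}\sum_ix_i^\lambda\le\frac{6^{T-1}-1}{5}+6^{T-2}\le6^{T-1}. \qedhere
\]
\end{proof}

Two tasks are left: choosing the demands, and handing out the unused cake. For the second we use the old device of giving a surplus to players whose reports played no part in producing it (see \cite{gl79}).

\begin{proof}[Proof of Theorems \ref{main}(i) and \ref{curve}(i)]
For Theorem \ref{main}, use $T=3$ for all demands. For Theorem \ref{curve}, take $w=(1,\ldots,1)$, and for the demands $\ell w$ use the least $T$ that attains the maximum in $\varphi_n(\ell/400)$. Condition \eqref{cond} holds in both cases.

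With $\ell_i$ as in Proposition \ref{scale}, give player $i$ the share
\[
\tilde x_i=\tfrac12\,x_i^{\ell_iw}.
\]
Every vector $\ell_iw$ is attainable, and there are at most two such vectors. By Proposition \ref{known}(c), $\tilde x$ is a division. Since $\ell_i$ does not depend on the report of $i$, Proposition \ref{known}(a) shows that this rule is truthful. Since $\ell_i>v(w)/4$, Proposition \ref{known}(b) gives, in the two cases,
\begin{equation}\label{partial}
\mu_i(\tilde x_i)\ge\frac{w_i\,v(w)}{3200\,n^{1/3}}\qquad\text{and}\qquad\mu_i(\tilde x_i)\ge\frac12\,\varphi_n\Big(\frac v{1600}\Big).
\end{equation}

Now split $N$ into two fixed nonempty groups. Apply this rule to each group separately, using only the reports of its members, and multiply the shares by $1/2$. Each group then uses at most one half of every point. Divide the unused part of its half equally among the members of the \emph{other} group.

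The resulting rule is complete. It is truthful, because the additional share of a player does not depend on his report. Each group has fewer than $n$ members, and its maxmin value is at least that of $N$. So \eqref{partial} remains valid with both right-hand sides halved.
\end{proof}

\subsection{The algorithm}

The expectation that defines $x^\lambda$ may involve exponentially many runs. If a random division is acceptable, one main run is enough. For $T\ge2$, draw $A_1,\ldots,A_T$ and start with zero shares. Then perform the steps of Table \ref{alg} for each $t\le T$ and each $i\in A_t$, where $t'=\min\{t,T-1\}$.

\begin{table}[ht]
\caption{Treatment of player $i\in A_t$ in round $t$.}\label{alg}
\centering
\begin{tabular}{lp{0.72\columnwidth}}
\toprule
Step & Computation\\
\midrule
remove $i$ & Put $R_s=A_s\setminus\{i\}$ for $s\le t'$.\\
weigh & Put $\Lambda=Q_i(R_1,\ldots,R_{t'})/P(A_1,\ldots,A_{t'})$.\\
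continue & Extend $R_1,\ldots,R_{t'}$ to a shadow run with fresh random draws, and compute the offers and $\tau_i$.\\
serve & If $\tau_i=t$, add $6^{-(T-1)}\Lambda\,o_i^t$ to the share of $i$.\\
\bottomrule
\end{tabular}
\end{table}

\begin{prop}
Let $\lambda$ be attainable and let \eqref{cond} hold. The algorithm solves $O(nT^2)$ markets and always returns a division. Its expected output is $x^\lambda$.
\end{prop}

\begin{proof}
Each pair $(i,t)$ needs $O(T)$ markets, and these determine $\Lambda$ through the product formulas in the proof of Proposition \ref{ratio}. Whenever $i$ is served, \eqref{dom} gives $\Lambda\le6^{t'-1}$. The offers $o_i^t$, $i\in A_t$, add up to at most 1. For $t<T$ this is because they come from the single market on $A_t$, and for $t=T$ it is \eqref{last}. The final sum in the proof of Proposition \ref{known}(c) shows that the output is a division.

In the expectation, the factor $\Lambda$ replaces the probability of $A_1,\ldots,A_{t'}$ by that of $R_1,\ldots,R_{t'}$. By \eqref{dom}, no shadow run of positive probability with $\tau_i=t$ is missed. So round $t$ contributes $6^{-(T-1)}E_{Q_i}[\mathbf 1_{\{\tau_i=t\}}o_i^t]$ to the expected share of $i$. Summing over $t$ gives $x_i^\lambda$.
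\end{proof}

The passage from the shares $x^\lambda$ to the complete rule is affine, so it commutes with expectations. The rule of Theorem \ref{main} can thus be realized in expectation by solving $n$ maxmin problems and $O(n)$ markets. For a cake made of $m$ goods, these are respectively linear and convex programs with $O(nm)$ variables.

\section{Concluding remarks}

A referee who cannot verify the players' preferences loses a factor of order $n^{1/3}$ in the maxmin value, in the worst case, when they act separately. He loses a factor of order $n$ if he must also resist small coalitions that pool their shares. Our constants have not been optimized, and the guarantee of Theorem \ref{main} exceeds that of equal division only for large $n$.

We leave three questions open.
\begin{itemize}
\item Averaging our rule with equal division gives everybody at least $1/(2n)$ and preserves the order of the guarantees. Can a truthful rule with the same guarantees be exactly proportional?
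\item For fixed $\lambda<1/4$, no truthful rule secures a utility independent of $n$ on the profiles with $v\ge\lambda$. Is this still so when $\lambda$ is close to 1?
\item Theorem \ref{coal} uses coalitions of three and five players. How much can be guaranteed if only single players and pairs can manipulate?
\end{itemize}

\end{document}
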